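\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\Lb}{\bar{\mathbf L}}
\newcommand{\Tb}{\bar{\mathbf T}}
\newcommand{\Fb}{\overline{\mathbf F}'}

\title{\bf A Short Proof of the Observability Conditions for Graph SLAM-Based
Calibration of Multiple Microphone Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous microphone arrays can be calibrated with a moving sound source,
using source odometry, time differences of arrival, and directions of arrival
at the non-reference arrays. He et al.\ gave a necessary condition and a
sufficient condition for the Fisher information matrix of this problem to be
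non-singular. Their proof reduces the Jacobian by a sequence of row and column
operations. We replace that reduction by one identity for the nonlinear model.
Once the source increments are fixed, the data of each array are, in suitable
coordinates, a function of its own coordinates plus a common function of the
first source position. Both conditions follow at once. The proof is
self-contained and assumes only two or more known, distinct emission times and
a source that never coincides with an array. The sufficient condition is proved
in the form given in the journal version of that work. We show by an exact
example that the conference wording, read literally, is false for three or more
arrays.
\end{abstract}

\section{INTRODUCTION}

A robot that listens with several microphone arrays needs their positions,
orientations and clock parameters before it can combine their signals. Graph
simultaneous localization and mapping (SLAM) estimates these quantities together
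with the path of a moving sound source. The problem is called observable when
its Fisher information matrix (FIM) is non-singular.

For a single array, observability was analyzed by Su et al.~\cite{Su}. For
multiple arrays, He et al.~\cite{He} obtained a necessary condition and a
sufficient condition, which form their main result, and listed several
unobservable configurations. The journal version by Wang et al.~\cite{Wang}
allows unequal intervals between emissions and restates the sufficient
condition. Subsequent work has added further measurements to the calibration
algorithm~\cite{Zhang}.

The only proofs of these conditions known to us are those in \cite{He,Wang}. The
proof in \cite{He} writes out the Jacobian entry by entry and refers to
\cite{Su} for the removal of the odometry rows. It then regroups the remaining
rows and applies eight listed elementary operations, followed by another block
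elimination for sufficiency. The journal version also relies on \cite{Su} and on
elementary transformations.

In this paper, we simplify the model before differentiating it. We locate each
array relative to the first source position and describe its clock by its first
two time differences of arrival. The model then splits into two summands, whose
derivatives are exactly the matrices that appear in the two conditions. No
matrix has to be reduced, and the main proof never computes the derivative of a
direction or a rotation. We obtain Theorems 1--5 of \cite{He}, numbered as
there, for arbitrary distinct emission times. One statement needs care: we prove
Theorem 3 as restated in \cite{Wang}, because its wording in \cite{He}, read
literally, fails for three or more arrays. Section IV gives the counterexample
and is not needed for the proofs, which are collected in the Appendix.

The conditions and the reduced matrices are due to \cite{He}, and the operations
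used there can be viewed as the linearization of our change of coordinates.
Invariance of rank under reparametrization is standard, and so is the linear
elimination of unknown timing terms (see, e.g., \cite{Badawy}). The
counterexample builds on the classical danger circle of surveying. Related
degeneracies of angle measurements are studied in \cite{Schicho,Pascual}.

\textbf{Notation}: Semicolons indicate vertical stacking, $\mathbf I_n$ is the
$n\times n$ identity matrix, and $\mathbf e_z=[0;0;1]$. The null space of
$\mathbf X$ is $\ker\mathbf X$. The right-handed rotations about the coordinate
axes are $\mathbf R_x,\mathbf R_y,\mathbf R_z$.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

\subsection{The Calibration Model}

There are $N\ge2$ static arrays. Array $i$ has position $\mathbf p_i$, time
offset $\tau_i$, clock drift $\delta_i$, and Euler angles
$\boldsymbol\theta_i=[\theta_i^x;\theta_i^y;\theta_i^z]$, which give the rotation
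$\mathbf R_i=\mathbf R_z(\theta_i^z)\mathbf R_y(\theta_i^y)\mathbf R_x(\theta_i^x)$.
Array 1 is the reference, and all its parameters are zero. The source emits from
positions $\mathbf s^1,\dots,\mathbf s^K\in\mathbb R^3$ at known times
$t_1<\dots<t_K$, where $K\ge2$. The setting of \cite{He} is $t_k=k\Delta_t$. For
the Jacobian to exist, we assume $\mathbf s^k\ne\mathbf p_i$ for all $i$ and
$k$. Put
\[
d_i^k=\|\mathbf s^k-\mathbf p_i\|,\qquad
\mathbf u_i^k=(\mathbf s^k-\mathbf p_i)/d_i^k .
\]
For $i=2,\dots,N$, the time difference of arrival (TDOA) and the direction of
arrival (DOA) are
\begin{equation}\label{model}
a_i^k=\frac{d_i^k-d_1^k}{c}+\tau_i+t_k\delta_i,\qquad
\mathbf b_i^k=\mathbf R_i^{\mathrm T}\mathbf u_i^k ,
\end{equation}
where $c$ is the speed of sound. As in \cite{He}, the DOA at array 1 is not
used. We write $\mathbf a_i,\mathbf b_i,\mathbf d_i$ for the stacks of
$a_i^k,\mathbf b_i^k,d_i^k$ over $k$, and $\mathbf z^k$ for the stack of all
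TDOAs and DOAs at time $t_k$. Odometry measures the increments
\[
\boldsymbol\sigma=[\mathbf s^2-\mathbf s^1;\dots;\mathbf s^K-\mathbf s^{K-1}].
\]
The unknowns are the source positions and the vector $\mathbf x_{arr}$ that
stacks $[\mathbf p_i;\boldsymbol\theta_i;\tau_i;\delta_i]$ for $i=2,\dots,N$.

\subsection{The FIM and Problem Statement}

Let $\mathbf J$ be the Jacobian of
$(\mathbf z^1,\dots,\mathbf z^K,\boldsymbol\sigma)$ with respect to the
unknowns. Under additive Gaussian noise with a fixed positive definite
covariance $\mathbf W$, the FIM is
$\mathbf J^{\mathrm T}\mathbf W^{-1}\mathbf J$, and its null space is
$\ker\mathbf J$.

\textit{Problem:} Decide when $\mathbf J$ has full column rank.

\section{MAIN RESULTS}

\subsection{The Observability Conditions}

We first define the matrices in the statements. Let
$\mathbf D\in\mathbb R^{(K-2)\times K}$ subtract from a sequence the straight
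line through its first two terms:
\[
(\mathbf D\mathbf a)^k=a^k-a^1-\frac{t_k-t_1}{t_2-t_1}(a^2-a^1),
\qquad k=3,\dots,K .
\]
Its null space consists of the sequences that are affine in $t_k$. For
$i=1,\dots,N$, let $\mathbf H_i$ be the $K\times3$ matrix with rows
$-(\mathbf u_i^k)^{\mathrm T}/c$, which is the derivative of $\mathbf d_i/c$
with respect to $\mathbf p_i$. For $i\ge2$, put
$\mathbf U_i=\partial\mathbf b_i/\partial\mathbf p_i$ and
$\mathbf V_i=\partial\mathbf b_i/\partial\boldsymbol\theta_i$. Define
\begin{equation}\label{blocks}
\Lb_i=\begin{bmatrix}
\mathbf I_2&\mathbf 0&\mathbf 0\\
\mathbf 0&\mathbf D\mathbf H_i&\mathbf 0\\
\mathbf 0&\mathbf U_i&\mathbf V_i\end{bmatrix},\qquad
\Tb=\begin{bmatrix}
\mathbf 0_{2\times3}\\ \mathbf D\mathbf H_1\\ \mathbf 0_{3K\times3}
\end{bmatrix},\qquad
\Fb=\begin{bmatrix}
\Lb_2&&&\Tb\\ &\ddots&&\vdots\\ &&\Lb_N&\Tb\end{bmatrix}.
\end{equation}
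For $t_k=k\Delta_t$ we have
$(\mathbf D\mathbf a)^k=(k-2)a^1-(k-1)a^2+a^k$, so these are, entry for entry,
the matrices (13), (12) and (20) of \cite{He}. Finally, let $\mathbf F$ be the
matrix whose $k$th block row is
$[\,\partial\mathbf z^k/\partial\mathbf x_{arr}\ \ \
\partial\mathbf z^k/\partial\mathbf s^k\,]$.

\begin{proposition}
$\dim\ker\mathbf J=\dim\ker\mathbf F=\dim\ker\Fb$.
\end{proposition}

The reason is that $\mathbf F$ and $\Fb$ are Jacobians of one map, the acoustic
model with $\boldsymbol\sigma$ fixed, in two systems of coordinates. See
identity \eqref{split} in the Appendix.

\begin{theorem}
$\mathbf J$ has full column rank if and only if $\mathbf F$ does.
\end{theorem}

\begin{proof}
This follows from the first equality of the Proposition.
\end{proof}

\begin{theorem}
If $\mathbf J$ has full column rank, then so do $\Tb$ and $\Lb_2,\dots,\Lb_N$.
\end{theorem}

\begin{theorem}
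Suppose that, for some $j\in\{2,\dots,N\}$,

(i) the matrix $[\,\Lb_j\ \ \Tb\,]$ has full column rank, and

(ii) every $\Lb_i$ with $i\ne j$ has full column rank.

\noindent Then $\mathbf J$ has full column rank.
\end{theorem}

Hypothesis (i) is that of \cite[Theorem 3]{Wang}. In \cite{He} it is worded in
terms of the two column blocks of $\Fb$ that contain $\Lb_j$ and $\Tb$. For
$N=2$ the two wordings agree. For $N\ge3$, the entire column blocks also contain
the block row $[\,\mathbf 0\ \ \Tb\,]$, so together they have full column rank
as soon as $\Lb_j$ and $\Tb$ each do. Read in this way, the statement in
\cite{He} is the converse of Theorem 2, which Section IV-B disproves. The next
result says exactly when that converse holds.

\begin{corollary}
Let every $\Lb_i$ have full column rank. Then $\mathbf J$ has full column rank
if and only if there is no $\mathbf v\ne\mathbf 0$ for which $\Tb\mathbf v$ lies
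in the range of every $\Lb_i$. If, in addition,
$[\,\mathbf U_j\ \ \mathbf V_j\,]$ has full column rank for some $j$, then
$\mathbf J$ has full column rank if and only if $\Tb$ does.
\end{corollary}

The additional hypothesis means that, for a known source path, the DOAs of one
array determine its pose to first order.

\subsection{Special Cases Without Observability}

By Theorem 2, the FIM is singular in each of the following cases.

\begin{theorem}
$\Tb$ does not have full column rank if any of the following holds:

(i) $K<5$;

(ii) the source positions lie on a line through the reference array;

(iii) the source positions lie in a plane through the reference array.
\end{theorem}

Part (iii) includes the three families of planes treated in \cite{He}.

\begin{theorem}
For $i\ge2$, $\Lb_i$ does not have full column rank if either of the following
holds:

(i) the source positions lie on a line through $\mathbf p_i$;

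(ii) $\theta_i^y=\pm\pi/2$.
\end{theorem}

\section{EXACT EXAMPLES}

We give two configurations that satisfy the necessary conditions of Theorem 2,
only one of which is observable. Take any $N\ge3$, and let $K=5$,
$t_k=k\Delta_t$ and $\boldsymbol\theta_i=\mathbf 0$ for all $i$. The source
moves on a unit circle in the plane $z=1$:
\[
\boldsymbol\gamma(\beta)=[\cos2\beta-1;\ \sin2\beta;\ 1],\qquad
\mathbf s^k=\boldsymbol\gamma(\beta_k),\qquad
\beta_k=\arcsin\frac{k-3}{4}.
\]
Both examples use the following three facts.

(i) \textit{The $3\times3$ matrix $\mathbf D\mathbf H_1$ is invertible, so $\Tb$
has full column rank.} Put $r_k=d_1^k=(1+4\sin^2\beta_k)^{1/2}$. If
$\mathbf D\mathbf H_1\mathbf v=\mathbf 0$, then
\[
\mathbf v^{\mathrm T}\mathbf u_1^k
=\frac{v_x(1-r_k^2)/2+v_z}{r_k}+(k-3)\,\frac{v_y\cos\beta_k}{2r_k}
\]
is affine in $k$. The first term is even in $k-3$ and the second is odd. Hence
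the first is a constant $\lambda$, and the second is proportional to $k-3$. The
polynomial $v_x(1-r^2)/2+v_z-\lambda r$ then has the three distinct roots
$r_3,r_4,r_5$, so $v_x=v_z=0$. Since $\cos\beta_4/r_4>\cos\beta_5/r_5$, we also
get $v_y=0$.

(ii) \textit{If $\mathbf p_i$ lies in the plane $z=1$, then
$\dim\ker[\,\mathbf U_i\ \ \mathbf V_i\,]\le1$.} Differentiating \eqref{model}
at $\boldsymbol\theta_i=\mathbf 0$ shows that a null vector
$[\mathbf q;\boldsymbol\omega]$ satisfies
\[
\bigl(\mathbf I_3-\mathbf u_i^k(\mathbf u_i^k)^{\mathrm T}\bigr)\mathbf q
+\boldsymbol\omega\times(\mathbf s^k-\mathbf p_i)=\mathbf 0,
\qquad k=1,\dots,5 .
\]
The vertical component is
$q_z+(\mathbf e_z\times\boldsymbol\omega)^{\mathrm T}(\mathbf s^k-\mathbf p_i)=0$.
The source positions are not collinear, so $q_z=\omega_x=\omega_y=0$. The
component along $\mathbf n^k=\mathbf e_z\times\mathbf u_i^k$ is
\begin{equation}\label{planar}
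\mathbf q^{\mathrm T}\mathbf n^k+\omega_z d_i^k=0 .
\end{equation}
The vectors $\mathbf n^k$ span the horizontal plane, so $\omega_z$ determines
$\mathbf q$.

(iii) \textit{If $\mathbf p_i=\boldsymbol\gamma(\psi_i)$ with
$\pi/6<\psi_i<\pi/2$, then $\Lb_i$ has full column rank.} In this case
\[
d_i^k=2\sin(\psi_i-\beta_k),\qquad
\mathbf u_i^k=\mathbf R_z(\psi_i)[\sin\beta_k;-\cos\beta_k;0].
\]
Thus increasing $\psi_i$ and $\theta_i^z$ at the same rate leaves every DOA of
array $i$ unchanged. Since $\sin\beta_k$ is affine in $k$, we have
$\mathbf D\mathbf d_i=2\sin\psi_i\,\mathbf w$, where
$\mathbf w=\mathbf D[\cos\beta_1;\dots;\cos\beta_5]$. Here
$\mathbf w\ne\mathbf 0$, because $\cos\beta_1=\cos\beta_5<\cos\beta_3$. The
vector
$\boldsymbol\xi_i=\frac{c}{2\cos\psi_i}[0;0;\boldsymbol\gamma'(\psi_i);\mathbf e_z]$
therefore satisfies
\begin{equation}\label{slide}
\Lb_i\boldsymbol\xi_i=[\mathbf 0;\mathbf w;\mathbf 0]\ne\mathbf 0 .
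\end{equation}
By (ii), the top and bottom block rows of $\Lb_i$ force any null vector to be a
multiple of $\boldsymbol\xi_i$. By \eqref{slide}, that multiple is zero.

\subsection{An Observable Case}

Place array 2 at the center $[-1;0;1]$ of the circle, and arrays $3,\dots,N$ at
distinct points as in (iii). For $i=2$ we have $d_2^k=1$, and the $\mathbf n^k$
are five distinct points of a unit circle. They are not collinear, so
\eqref{planar} forces $\mathbf q=\mathbf 0$ and $\omega_z=0$. Hence
$[\,\mathbf U_2\ \ \mathbf V_2\,]$ and $\Lb_2$ have full column rank. By (i),
(iii) and the Corollary, so does $\mathbf J$.

\subsection{An Unobservable Case}

Place all of the arrays $2,\dots,N$ at distinct points as in (iii). Then $\Tb$
and every $\Lb_i$ have full column rank, so the literal hypotheses of
\cite[Theorem 3]{He} hold for every $j$. By (i), there is a $\mathbf v$ with
$\mathbf D\mathbf H_1\mathbf v=-\mathbf w$. By \eqref{slide},
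$\Lb_i\boldsymbol\xi_i+\Tb\mathbf v=\mathbf 0$ for all $i$. Thus $\Fb$ has a
nonzero null vector, and by the Proposition so does $\mathbf J$.

\section{CONCLUSION}

With the source increments fixed, a change of coordinates separates the
calibration model into one term for each non-reference array and one term that
they all share. The necessary condition of \cite{He} and the sufficient
condition as stated in \cite{Wang} can be read directly from this form. The
necessary condition alone does not guarantee observability, since motions of the
individual arrays can all cancel the same change in the shared term.

\section*{APPENDIX}

\begin{proof}[Proof of Proposition]
By the chain rule, the dimension of the null space of a Jacobian is unchanged by
a smooth change of the unknowns or of the data that has a smooth inverse.

Describe the source path by $\mathbf s^1$ and $\boldsymbol\sigma$. Since
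$\boldsymbol\sigma$ is itself measured, every null vector has zero
$\boldsymbol\sigma$-component. We may therefore fix $\boldsymbol\sigma$ and drop
the odometry. Each $\mathbf s^k$ is now $\mathbf s^1$ plus a constant, so the
remaining Jacobian, with respect to $(\mathbf x_{arr},\mathbf s^1)$, is
$\mathbf F$.

Next, keep $\mathbf s^1$ and describe array $i\ge2$ by
\[
\mathbf y_i=[\,a_i^1;\ a_i^2;\ \mathbf p_i-\mathbf s^1;\ \boldsymbol\theta_i\,].
\]
This change has a smooth inverse: $\mathbf y_i$ and $\mathbf s^1$ give
$\mathbf p_i$ and $\boldsymbol\theta_i$, and then \eqref{model} for $k=1,2$
gives $\tau_i$ and $\delta_i$, because $t_1\ne t_2$. In the data, replace
$\mathbf a_i$ by $[a_i^1;a_i^2;\mathbf D\mathbf a_i]$, a triangular linear change
with unit diagonal. Since $\mathbf D$ annihilates the clock term
$\tau_i+t_k\delta_i$, the data of array $i$ become
\begin{equation}\label{split}
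\begin{bmatrix}a_i^1\\ a_i^2\\ \mathbf D\mathbf a_i\\ \mathbf b_i\end{bmatrix}
=
\underbrace{\begin{bmatrix}a_i^1\\ a_i^2\\ \mathbf D\mathbf d_i/c\\
\mathbf b_i\end{bmatrix}}_{\text{function of }\mathbf y_i}
+
\underbrace{\begin{bmatrix}0\\ 0\\ -\mathbf D\mathbf d_1/c\\
\mathbf 0\end{bmatrix}}_{\text{function of }\mathbf s^1}.
\end{equation}
Indeed, $\mathbf d_i$ and $\mathbf b_i$ depend only on $\boldsymbol\theta_i$ and
the vectors
$\mathbf s^k-\mathbf p_i=\text{const}-(\mathbf p_i-\mathbf s^1)$. Their
derivatives with respect to $\mathbf p_i-\mathbf s^1$ are thus their original
derivatives with respect to $\mathbf p_i$, and the first summand has derivative
$\Lb_i$ by the definition \eqref{blocks}. The second summand has derivative
$\Tb$, because $d_1^k=\|\mathbf s^k\|$ has gradient $\mathbf u_1^k$. Hence the
Jacobian with respect to $(\mathbf y_2,\dots,\mathbf y_N,\mathbf s^1)$ is $\Fb$.
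\end{proof}

\begin{proof}[Proof of Theorem 2]
By the Proposition, $\mathbf J$ has full column rank exactly when the system
\begin{equation}\label{system}
\Lb_i\boldsymbol\xi_i+\Tb\mathbf v=\mathbf 0,\qquad i=2,\dots,N,
\end{equation}
has only the zero solution. A nonzero null vector of $\Tb$ or of one $\Lb_i$,
with the other unknowns set to zero, would be a nonzero solution.
\end{proof}

\begin{proof}[Proof of Theorem 3]
By (i), equation $j$ of \eqref{system} gives $\boldsymbol\xi_j=\mathbf 0$ and
$\mathbf v=\mathbf 0$. By (ii), the other equations then give
$\boldsymbol\xi_i=\mathbf 0$.
\end{proof}

\begin{proof}[Proof of Corollary]
Since every $\Lb_i$ has full column rank, a nonzero solution of \eqref{system}
has $\mathbf v\ne\mathbf 0$. A given $\mathbf v$ extends to a solution exactly
when $\Tb\mathbf v$ lies in the range of every $\Lb_i$. This proves the first
assertion. If $[\,\mathbf U_j\ \ \mathbf V_j\,]$ has full column rank and
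$\Tb\mathbf v=\Lb_j\boldsymbol\xi$, the top and bottom block rows give
$\boldsymbol\xi=\mathbf 0$. So $\Tb\mathbf v$ lies in all the ranges exactly
when $\Tb\mathbf v=\mathbf 0$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
The matrix $\Tb$ has three columns and at most $K-2$ nonzero rows, which gives
(i). In cases (ii) and (iii), some $\mathbf v\ne\mathbf 0$ is orthogonal to
every $\mathbf s^k$. Then $\mathbf H_1\mathbf v=\mathbf 0$, so
$\Tb\mathbf v=\mathbf 0$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
It suffices to show that $\mathbf V_i$ has rank at most two. In case (i),
$\mathbf b_i^k=\pm\mathbf b_i^1$ with signs independent of
$\boldsymbol\theta_i$. So $\mathbf V_i$ has the rank of
$\partial\mathbf b_i^1/\partial\boldsymbol\theta_i$, which is at most two
because $\mathbf b_i^1$ stays on the unit sphere. In case (ii), the familiar
gimbal lock,
$\mathbf R_i=\mathbf R_z(\theta_i^z\mp\theta_i^x)\mathbf R_y(\pm\pi/2)$. Hence
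$\mathbf V_i[1;0;\pm1]=\mathbf 0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Su} D. Su, H. Kong, S. Sukkarieh, and S. Huang, Necessary and
sufficient conditions for observability of SLAM-based TDOA sensor array
calibration and source localization, \textit{IEEE Trans. on Robotics}, Vol. 37,
No. 5, pp. 1451--1468, 2021.

\bibitem{He} Y. He, J. Wang, D. Su, K. Nakadai, J. Wu, S. Huang, Y. Li, and
H. Kong, Observability analysis of graph SLAM-based joint calibration of
multiple microphone arrays and sound source localization, \textit{Proc. of the
IEEE/SICE Int. Symposium on System Integration}, 2023. arXiv:2210.05600.

\bibitem{Wang} J. Wang, Y. He, D. Su, K. Itoyama, K. Nakadai, J. Wu, S. Huang,
Y. Li, and H. Kong, SLAM-based joint calibration of multiple asynchronous
microphone arrays and sound source localization, \textit{IEEE Trans. on
Robotics}, 2024, doi:10.1109/TRO.2024.3410456. arXiv:2405.19813.

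\bibitem{Zhang} C. Zhang, W. Pan, X. Han, and H. Kong, Calibration of multiple
asynchronous microphone arrays using hybrid TDOA, arXiv:2502.06195, 2025.

\bibitem{Badawy} D. El Badawy, V. Larsson, M. Pollefeys, and I. Dokmani\'c,
Localizing unsynchronized sensors with unknown sources, \textit{IEEE Trans. on
Signal Processing}, Vol. 71, 2023, doi:10.1109/TSP.2023.3245284.

\bibitem{Schicho} J. Schicho and M. Gallet, Ambiguities in a problem in planar
geodesy, \textit{SIGMA}, Vol. 11, Paper 008, 2015.

\bibitem{Pascual} B. Pascual-Escudero, A. Nayak, S. Briot, O. Kermorgant,
P. Martinet, M. Safey El Din, and F. Chaumette, Complete singularity analysis
for the perspective-four-point problem, \textit{Int. Journal of Computer
Vision}, Vol. 129, pp. 1217--1237, 2021.

\end{thebibliography}
\end{document}
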